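# The Exact Multi-Pass Information Complexity of Bit-Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, and Zhang (COLT 2025) derived multi-pass memory lower bounds for learning from a lower bound on the information complexity of Bit-Bias$(p,q)$, the problem of telling a Bernoulli$(p)$ stream from a Bernoulli$(q)$ stream. We determine this complexity. For $q\le 1/2$, $\epsilon=|p-q|/q$ and fixed error probabilities, it is $\Theta\big(\ln(2+1/\epsilon)/(q\epsilon^2)\big)$, even when the number of passes and the stream length are unrestricted. As $\epsilon\to0$ we also find the leading constant, and one pass attains it.

The main ingredient is a formula for testing two close distributions $P,Q$ on any finite alphabet. With $g=\ln(P/Q)$, the complexity is an explicit constant times the reciprocal of $\mathbb E_Q[g^2/\ln(1/g^2)]$, under a mild regularity condition. Our optimal test accumulates $g/\ln(1/g^2)$ in place of the log-likelihood ratio. As an application, agnostically learning direct sums of $k$ indicators on $d$ features to small excess error $\epsilon$, with $L$ passes over $N$ samples, takes $\Omega\big(k^2d\ln(1/\epsilon)/(\epsilon^2NL)\big)$ bits of memory.

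**Keywords:** Multi-pass streaming, Information complexity, Hypothesis testing, Agnostic learning

## 1. Introduction

Many memory lower bounds for learning split the task into small hypothesis tests and add up the information that the memory holds for each one (Brown et al., 2022; Li et al., 2025; Garg et al., 2026). The strength of this method is set by the cost of a single test.

Consider an algorithm $\mathcal A$ making $L$ passes over $X=(X_1,\dots,X_N)$. Write $M_{i,r}$ for its state after position $i$ in pass $r$, with $M_{0,r}=M_{N,r-1}$ and $M_{0,1}$ constant. Information is measured in nats.

**Definition 1 (Braverman et al. (2024))** *The multi-pass information complexity of $\mathcal A$ is*
$$\mathrm{IC}(\mathcal A,X)=\sum_{r}\sum_{k\le i}I(M_{i,r};X_k\mid M_{k-1,\le r},M_{i,<r})+\sum_r\sum_{k>i}I(M_{i,r};X_k\mid M_{k-1,<r},M_{i,<r}).$$

Fix constants $0<\alpha<\beta<1$. A *test* for $(P,Q)$ accepts with probability at most $\alpha$ on $Q^{\otimes N}$ and at least $\beta$ on $P^{\otimes N}$. Let $\mathrm{IC}^*(P,Q)$ be the infimum of $\mathrm{IC}(\mathcal A,X)$, with $X\sim Q^{\otimes N}$, over all $N$, all $L$ and all tests.

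For Bit-Bias$(p,q)$ we write $\mathrm{IC}^*(p,q)$ and allow both $p<q$ and $p>q$. By flipping the bits we may assume $q\le1/2$. In this notation the known bound reads as follows.

**Theorem 2 (Li et al. (2025), Theorem 9)** *Let $\epsilon=|p-q|/q$. Then $\mathrm{IC}^*(p,q)$ is $\Omega(q/\epsilon^2)$ if $p<q$, and $\Omega(1/(q\epsilon^2))$ if $p>q$.*

That paper gives no upper bound, and the best strategy is not obvious. Skipping samples costs nothing, so a test may search a very long stream for rare, highly informative stretches and revisit them in later passes.

> *Question 1: What is the true information complexity of Bit-Bias, and do more passes or longer streams reduce it?*

### 1.1. Our contributions

We answer Question 1 for all $p$ and $q$. Put
$$\mathrm{kl}=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}.$$

**Theorem 3** *Let $0<q\le1/2$, $p\in[0,1]\setminus\{q\}$ and $\epsilon=|p-q|/q$. Then*
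$$\mathrm{IC}^*(p,q)=\Theta\left(\frac{\ln(2+1/\epsilon)}{q\epsilon^2}\right),$$
*with constants depending only on $\alpha,\beta$. As $\epsilon\to0$, uniformly in $q$,*
$$\mathrm{IC}^*(p,q)=(1+o(1))\cdot\frac{2(1-q)\,\mathrm{kl}}{q\epsilon^2}\cdot\ln\frac1\epsilon .$$
*Both upper bounds are attained in one pass.*

The middle factor is, asymptotically, the expected length of Wald's sequential test under $q$. The last factor is the size of that test's counter in nats. To leading order, no combination of passes, noise and waiting costs less than keeping this counter.

For $p<q$, Theorem 3 improves Theorem 2 by a factor of $\ln(2+1/\epsilon)/q^2$. For example, $\mathrm{IC}^*(0,q)=\Theta(1/q)$, where Theorem 2 gives $\Omega(q)$.

#### 1.1.1. General alphabets

For distinct distributions $P,Q$ with the same finite support, let
$$g=\ln\frac PQ,\qquad t=\max|g|,\qquad V=\mathbb E_Q[g^2],\qquad D=\mathbb E_Q\left[\frac{g^2}{\ln(1/g^2)}\right].$$
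We only consider $t<1$, and symbols with $g=0$ contribute zero to $D$.

**Theorem 4** *Along any sequence of pairs $(P,Q)$ with $t\to0$ and $\ln(V/D)=o(\ln(1/t))$,*
$$\mathrm{IC}^*(P,Q)=(1+o(1))\,\frac{\mathrm{kl}}{D}.$$
*The upper bound uses one pass. The lower bound holds for the first sum in Definition 1 alone.*

The second hypothesis is mild. Jensen's inequality gives $V/D\le\ln(1/V)$, so it holds whenever the sample complexity $\Theta(1/V)$ is at most $\exp(t^{-o(1)})$. It also holds for all coins, however sparse.

In this regime the Hellinger, KL and $\chi^2$ divergences are all proportional to $V$, but $D$ is not. A symbol carrying evidence $g$ is charged an extra factor $\ln(1/g^2)$, so weak evidence is more expensive to keep than strong evidence.

#### 1.1.2. Learning to small error

Direct sums of $k$ indicators are the functions $(j,x)\mapsto x_{i_j}$ on $[k]\times\{\pm1\}^d$. For constant excess error, Li et al. (2025) show that learning them with $S$ bits of memory requires $SNL=\tilde\Omega(k^2d)$.

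**Corollary 5** *Let $\epsilon$ be below an absolute constant, $d\ge16$ and $\ln(kd)\le\epsilon^{-1/3}$. Any $L$-pass, $S$-bit algorithm that agnostically learns this class from $N$ samples with expected excess error $\epsilon$, even improperly, satisfies*
$$SNL=\Omega\left(\frac{k^2d\,\ln(1/\epsilon)}{\epsilon^2}\right).$$

This is the cost of holding a $\log(1/\epsilon)$-bit counter for $k/\epsilon^2$ steps for each of the $kd$ candidate features.

### 1.2. Related works

**Bit-Bias.** Brown et al. (2022) treated the one-pass case $(p,q)=(0,1/2)$. Besides Li et al. (2025), the closest work is that of Kazemi and Jog (2026). They give tight bounds in the broadcast model and use them to gain a factor of order $\ln(1/q)$ in the streaming bound for sparse coins. The two models differ greatly: announcing the position of the first one solves Bit-Bias$(0,q)$ with broadcast cost $O(\ln(1/q))$. Garg et al. (2026) apply Definition 1 to planted detection problems.

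**The coin problem.** Braverman et al. (2020, 2024) prove $\Omega(N\log N)$ information bounds for computing the majority of $N$ uniform bits. This corresponds to $q=1/2$ and $N=\Theta(1/\epsilon^2)$, and the leading constant is not determined there. Braverman et al. (2021) prove one-pass space bounds for larger biases. For $k=1$, Corollary 5 concerns the hide-and-seek problem, where bounds of order $d/\epsilon^2$ go back to Shamir (2014) and Braverman et al. (2016).

**Techniques.** We measure progress by the explained variance of a sum, following Braverman et al. (2020). Collecting a logarithm from many time scales also appears there and in Braverman and Zamir (2025). We use Jayram's (2009) Hellinger inequality, and Lemma 11 is a local form of the planting argument of Braverman et al. (2024) and Li et al. (2025). Our algorithm builds on Wald (1947). The new steps are a tail bound independent of $N$ (Lemma 12) and a lossless bound at each scale (Lemma 16).

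## 2. Preliminaries

### 2.1. Model and randomness

State spaces are finite, and transitions may depend on the position and the pass. The output is a possibly randomized function of the last state. We allow the *semi-private* randomness of Li et al. (2025): each position has its own independent random string, readable in every pass. Our algorithms need only private randomness.

Expectations and $L^2$ norms are under $Q$ unless stated otherwise.

### 2.2. Information across an interval

Let $W_i=(M_{i,1},\dots,M_{i,L})$. For an interval $B=[k,i]$ and a function $f$ on the alphabet, put
$$\Pi_B=(W_{k-1},W_i),\qquad a(k,i)=I(X_k;\Pi_{[k,i]}),\qquad f(B)=\sum_{l\in B}f(X_l).$$

**Lemma 6** *For independent samples the following hold.*

1. *Given $\Pi_B$, the samples and states inside $B$ are independent of those outside.*
2. *For disjoint intervals $B,B'$ and mean-zero functions $\psi(X_B),\psi'(X_{B'})$, the variables $\mathbb E[\psi|\Pi_B]$ and $\mathbb E[\psi'|\Pi_{B'}]$ are orthogonal.*
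3. *The first sum in Definition 1 equals $\sum_{k\le i}a(k,i)$.*
4. *For $B'\subseteq B$, we have $I(X_{B'};\Pi_B)\le\sum_{k\in B'}a(k,\max B)$.*

**Proof** The law of $(X,W)$ is a product of one factor in $(W_{i-1},X_i,W_i)$ for each position and one factor matching $W_0$ with $W_N$. This gives (1). Applying (1) twice shows that the inner product in (2) equals $\mathbb E[\psi\psi']=0$.

For (3), view $M_{k-1,1},M_{i,1},M_{k-1,2},\dots$ as a conversation between the outside and the inside of $[k,i]$. The two sides remain independent given any prefix of it, so messages from outside carry no new information about $X_k$. The chain rule leaves exactly the terms in Definition 1.

For (4), part (1) gives $I(X_k;\Pi_B,X_{<k})\le a(k,\max B)$. Now apply the chain rule. ∎

**Lemma 7 (Braverman et al. (2024), Lemma 1.1)** *On any product distribution, an $S$-bit algorithm with private randomness has $\mathrm{IC}(\mathcal A,X)\le2LSN$.*

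## 3. Proof Sketch

### 3.1. The lower bound

Cut the stream into intervals of length $\ell$. Let $F(\ell)$ be the total variance of the intervals' log-likelihood ratios that is explained by their boundary states.

1. A successful test has $F(\ell)\ge2\,\mathrm{kl}-o(1)$. The obstacle is that atypical intervals cannot be removed by a union bound, since $N$ is arbitrary. We bound their effect by the information cost itself.
2. Merging intervals can only decrease $F$, and $F$ has a small range. So at almost every scale, merging loses almost nothing.
3. At such a scale, the boundary states of an interval are correlated with its first samples. For a coin, this forces the terms $a(k,i)$ of lag about $\ell$ to contribute $F/(2V\ell)$ per lag.

Summing over a range of lags of ratio $1/\epsilon^2$ gives the bound for coins. On a general alphabet, symbols with $|g|\approx t_j$ pay over a range of ratio $1/t_j^2$. Cauchy–Schwarz over the magnitudes then produces $D$.

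### 3.2. The upper bound

We run a sequential test on a noisy sum of the weights $h=g/\ln(1/g^2)$. With noise variance $\nu$ per step, each sample read costs about $\mathbb E[h^2\ln(1/h^2)]/(2\nu)\approx D/(2\nu)$. About $2\nu\,\mathrm{kl}/D^2$ samples are read.

**Organization of the appendix.** Appendix A lists standard facts. Appendices B and C prove the lower and upper bounds. Appendix D completes Theorem 3 and proves Corollary 5.

## Appendix A. Standard Facts

Write $H^2(\pi,\pi')=\sum(\sqrt\pi-\sqrt{\pi'})^2$. This is jointly convex and satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

**Fact 8**

1. *If $(X',Y')$ has the product of the marginals of $(X,Y)$, then $I(X;Y)\ge\mathbb E\phi(X,Y)-\mathbb E[e^{\phi(X',Y')}-1]$ for every bounded $\phi$.*
2. *For an independent Gaussian $G$, we have $I(Y;Y+G)\le\mathrm{Var}\,Y/(2\,\mathrm{Var}\,G)$.*
3. *A nonnegative integer variable of mean $x$ has entropy at most $(1+x)\ln(1+x)-x\ln x=O(x^{2/3})$.*

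**Fact 9 (Jayram (2009), Theorem 7; see also Braverman et al. (2016))** *In a private-coin blackboard protocol with independent inputs, give each player a default and an alternative input law. Let $\pi_\emptyset,\pi_i,\pi_{\rm all}$ be the transcript laws when no player, only player $i$, or every player uses the alternative. Then $H^2(\pi_\emptyset,\pi_{\rm all})\le C\sum_iH^2(\pi_\emptyset,\pi_i)$ for an absolute constant $C$.*

**Fact 10 (Wald (1947))** *For every $\theta>0$ there are $\mu>0$ and $K$ with the following property. Some sequential probability ratio test, truncated at $K$ observations, accepts $\mathcal N(0,1)$ with probability below $\alpha$ and $\mathcal N(\mu,1)$ with probability above $\beta$. Its expected length under $\mathcal N(0,1)$ is at most $(2\,\mathrm{kl}+\theta)/\mu^2$.*

Indeed, Wald's approximations become exact as $\mu\to0$. Apply them with slightly stricter error probabilities, and then take $K$ large.

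## Appendix B. Information Complexity Lower Bounds

Given a horizon $\ell_*\ge1$, we *trim* the algorithm. It replaces the last $\ell_*-1$ samples (all of them, if there are fewer) by its own semi-private samples from $Q$. We also extend the stream to all integer positions by samples that it ignores.

Under $Q$ the law of the states is unchanged. Under $P$ the acceptance probability moves by at most $\mathrm{TV}(P^{\otimes(\ell_*-1)},Q^{\otimes(\ell_*-1)})$. For the trimmed algorithm, define
$$A(u)=\sum_ka(k,k+u-1),\qquad\mathcal I=\sum_{u\le\ell_*}A(u).$$
Only positions $1\le k\le N-\ell_*+1$ contribute. Hence $\mathcal I$ is at most the first sum in Definition 1 for the original algorithm, and it suffices to bound $\mathcal I$ from below.

The sum $\sum_{|B|=\ell}$ runs over all intervals of length $\ell$. These form $\ell$ partitions of $\mathbb Z$. By Lemma 6(4),
$$\sum_{|B|=\ell}I(X_B;\Pi_B)\le\mathcal I\qquad(\ell\le\ell_*).\tag{1}$$

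For a density $Z(X_B)$ relative to $Q^{\otimes B}$, let $\mathcal H(B,Z)=\mathbb E\big(\sqrt{\mathbb E[Z|\Pi_B]}-1\big)^2$. If the intervals $b$ of a partition receive densities $Z_b$, then by Lemma 6(1) the likelihood ratio of all their boundary states is $\prod_b\mathbb E[Z_b|\Pi_b]$. Treat the intervals as players. For a partition of $B$, Fact 9 and data processing give
$$\mathcal H\Big(B,\prod_bZ_b\Big)\le C\sum_b\mathcal H(b,Z_b).\tag{2}$$
Similarly, suppose the trimmed algorithm has advantage $\delta'$ and $Z_B=\prod_{k\in B}(P/Q)(X_k)$. Summing over the $\ell$ partitions gives
$$\ell\delta'^2\le C\sum_{|B|=\ell}\mathcal H(B,Z_B).\tag{3}$$

### B.1. Charging rare events to information

All constants in this subsection are absolute.

**Lemma 11** *Let $\Gamma$ be a set of symbols with $\mu=Q(\Gamma)>0$. Let $\eta\in[0,1]$ and $Z_B^\Gamma=\prod_{k\in B}\big(1-\eta+\eta1_\Gamma(X_k)/\mu\big)$. For $\ell\le\ell_*$,*
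$$\sum_{|B|=\ell}\mathcal H(B,Z^\Gamma_B)\le C\,\frac\eta\mu(1+\eta\ell)\,\mathcal I.$$

**Proof** Mark each position independently with probability $\eta$. Then $Z_B^\Gamma$ is the average of $\prod_{k\text{ marked}}1_\Gamma(X_k)/\mu$. Cut $B$ just before each mark, and use convexity and (2).

An unmarked initial piece contributes zero. A piece $[k,i]$ starting at a mark contributes at most the KL divergence of $\Pi_{[k,i]}$ given $X_k\in\Gamma$ from its unconditional law. This is at most $a(k,i)/\mu$.

That piece occurs with probability at most $\eta$ in the one interval $B$ ending at $i$. It occurs with probability at most $\eta^2$ in each of at most $\ell$ other intervals. ∎

Let $\mathcal S_\ell$ be the set of functions $h$ with $\mathbb Eh=0$, $|h|\le1$ and $\mathbb Eh^2\le1/\ell$.

**Lemma 12** *Let $\ell\le\ell_*$, $h\in\mathcal S_\ell$ and $U_B=\mathbb E\big[|h(B)|\,\big|\,\Pi_B\big]$.*

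*(a) If each $\psi_B(X_B)$ has mean zero and $|\psi_B|\le e^{|h(B)|}$, then $\sum_{|B|=\ell}\|\mathbb E[\psi_B|\Pi_B]\|^2\le C\mathcal I$.*

*(b) For $y\ge C$, we have $\sum_{|B|=\ell}\mathbb E\big[e^{U_B}1\{U_B\ge y\}\big]\le Ce^{-2y}\mathcal I$.*

**Proof** Let $G$ be the supremum of the sum in (a) over all admissible $\ell,h,\psi$. It is finite, because $\mathbb Ee^{2|h(B)|}\le C$ and at most $N+\ell_*$ intervals contribute. We bound the tails in terms of $G$, and then $G$ in terms of the tails.

For any mean-zero $h$, put $Z^h_B=e^{h(B)}/\mathbb Ee^{h(B)}$. The denominator is at least one, so $|Z_B^h-1|\le e^{|h(B)|}$. Since $(\sqrt r-1)^2\le(r-1)^2$,
$$\sum_{|B|=\ell}\mathcal H(B,Z_B^h)\le G\qquad(\ell\le\ell_*,\ h\in\mathcal S_\ell).\tag{4}$$

*Step 1.* Let $Y_B=\mathbb E[e^{3|h(B)|}|\Pi_B]$. We claim that for a constant $C_0$,
$$\sum_{|B|=\ell}\mathbb E(Y_B-C_0)_+\le C(G+\mathcal I).\tag{5}$$

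Let $\Gamma=\{|h|>1/12\}$. Then $\mu=Q(\Gamma)\le144/\ell$ and $|\mathbb Eh1_{\Gamma^c}|=|\mathbb Eh1_\Gamma|\le12/\ell$. The function $h'=6(h1_{\Gamma^c}-\mathbb Eh1_{\Gamma^c})$ satisfies $|h'|\le1$ and $\mathbb Eh'^2\le36/\ell$. Also,
$$|h(B)|\le|h'(B)|/6+12+1_\Gamma(B).$$
By the AM–GM inequality,
$$e^{3|h(B)|}\le e^{36}\big(e^{|h'(B)|}+e^{6\cdot1_\Gamma(B)}\big)\le C_1\big(Z_B^{h'}+Z_B^{-h'}+Z_B^\Gamma\big).$$
Here $Z_B^\Gamma$ uses $\eta=c\mu/(1+c\mu)$ with $c=e^6-1$, and is taken to be $1$ if $\mu=0$. The last inequality holds because the normalizing factors $\mathbb Ee^{\pm h'(B)}$ and $(1+c\mu)^\ell$ are bounded.

Lemma 11 gives $\sum_B\mathcal H(B,Z_B^\Gamma)\le C\mathcal I$. Next split every $B$, in the same pattern, into at most 72 pieces of length at most $\max(1,\ell/36)$. For each piece $b$ we have $\pm h'\in\mathcal S_{|b|}$. So (2) and (4) give $\sum_B\mathcal H(B,Z_B^{\pm h'})\le CG$. Finally, $(r-4)_+\le4(\sqrt r-1)^2$, which proves (5) with $C_0=12C_1$.

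*Step 2.* Let $d_B\le2$ be the squared Hellinger distance between the law of $X_B$ given $\Pi_B$ and its prior law. By (1), $\sum_B\mathbb Ed_B\le\mathcal I$. Factor the difference of these laws as $(\sqrt\pi-\sqrt{\pi'})(\sqrt\pi+\sqrt{\pi'})$. Cauchy–Schwarz gives
$$\mathbb E[\psi_B|\Pi_B]^2\le2d_B\big(\mathbb E[\psi_B^2|\Pi_B]+\mathbb E\psi_B^2\big).$$
For any $K\ge1$ we have $\psi_B^2\le K^2+e^{3|h(B)|}/K$. The right side is therefore at most $CK^2d_B+4(Y_B-C_0)_+/K$. Summing and using (5),
$$G\le CK^2\mathcal I+\frac CK(G+\mathcal I).$$
Taking $K$ to be a large constant gives $G\le C\mathcal I$, which is (a).

For (b), Jensen's inequality gives $e^{3U_B}\le Y_B$. If $U_B\ge y$ and $e^{3y}\ge2C_0$, then $e^{U_B}\le2e^{-2y}(Y_B-C_0)_+$. Now apply (5). ∎

### B.2. A first bound for all coins

**Lemma 13** *In the setting of Theorem 3, $\mathrm{IC}^*(p,q)=\Omega(1/(q\epsilon^2))$.*

**Proof** Let $\delta=\beta-\alpha$.

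Suppose $\epsilon\le1$. Then $h=P/Q-1$ has $|h|\le1$ and $\chi^2:=\mathbb Eh^2=q\epsilon^2/(1-q)$. Take $\ell_*=1+\lfloor\delta^2/(2\chi^2)\rfloor$, so that $h\in\mathcal S_{\ell_*}$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, trimming leaves advantage at least $\delta/2$. Since $0\le Z_B\le e^{h(B)}$, Lemma 12(a) applies to $Z_B-1$. Then (3) gives $\mathcal I=\Omega(\ell_*)=\Omega(1/\chi^2)$.

Suppose $\epsilon>1$, a case also covered by Theorem 2. Then $Z_B=Z_B^\Gamma$ with $\Gamma=\{1\}$ and $\eta=(p-q)/(1-q)$. Take $\ell_*=1+\lfloor\delta/(2\eta)\rfloor$, which again leaves advantage at least $\delta/2$. Lemma 11 and (3) give $\mathcal I=\Omega(\ell_*q/\eta)=\Omega(1/(q\epsilon^2))$. ∎

### B.3. The lower bound in Theorem 4

Fix an integer $n\ge3$. From now on constants may depend on $n,\alpha,\beta$. Every $o(1)$ is uniform over the algorithm and over all indices below.

Put $\sigma=D/V\le1/\ln(1/t^2)$. Then $\sigma\to0$, and by hypothesis $t$ is eventually smaller than every fixed power of $\sigma$. In particular, $\sigma^2/V\ge\sigma^2/t^2\to\infty$.

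Let $n'=\lfloor(n-1)\ln n\rfloor$. Choose $\ell_*=(n-1)^{n'}n^{\xi_*}$, with the integer $\xi_*$ as large as possible subject to $\ell_*\le\sigma^2/V$. We may assume $\mathcal I\le\mathrm{kl}/D$, so
$$V\mathcal I\le C/\sigma,\qquad\mathcal I/\ell_*\le C/\sigma^3.\tag{6}$$

For a mean-zero function $f$, define
$$m_B^f=\mathbb E[f(B)|\Pi_B],\qquad F_f(\ell)=\frac1\ell\sum_{|B|=\ell}\|m^f_B\|^2.$$
The map $f\mapsto\sqrt{F_f(\ell)}$ is a seminorm. Suppose $w$ divides $\ell$, and split $B$ into cells $b$ of length $w$. By Lemma 6, the $m_b^f$ are orthogonal and $m^f_B=\mathbb E[\sum_bm_b^f|\Pi_B]$. Therefore
$$\sum_{|B|=\ell}\Big\|\sum_bm_b^f-m_B^f\Big\|^2=\ell\big(F_f(w)-F_f(\ell)\big).\tag{7}$$
In particular, $F_f(\ell)\le F_f(w)$.

#### B.3.1. Linearization

**Lemma 14** *With $\bar g=g-\mathbb Eg$, we have $F_{\bar g}(\ell_*)\ge2\,\mathrm{kl}-o(1)$.*

**Proof** We have $\mathrm{KL}(Q\|P)=-\mathbb Eg=\mathbb E[e^g-1-g]\le V$. So trimming changes the acceptance probability by at most $\sigma$.

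The function $h=\bar g/\sigma$ lies in $\mathcal S_{\ell_*}$. For $|B|=\ell_*$, the likelihood ratio is $Z_B=e^{\sigma h(B)-c}$ with $0\le c\le\sigma^2$. Hence
$$|Z_B-1-\bar g(B)|\le2\sigma^2e^{|h(B)|}.$$
Put $r_B=\mathbb E[Z_B|\Pi_B]$. Lemma 12(a) and (6) give
$$\frac1{\ell_*}\sum_B\|r_B-1-m_B^{\bar g}\|^2\le C\sigma.\tag{8}$$

The boundary states of each partition include the final state and have likelihood ratio $\prod r_B$. Data processing for KL divergence, together with $\mathbb Er_B=1$, yields
$$\mathrm{kl}-o(1)\le\frac1{\ell_*}\sum_B\mathbb E[r_B-1-\ln r_B].$$

By Jensen's inequality, $-\ln r_B\le\sigma^2+\sigma U_B$. On the event $r_B<1-\sqrt\sigma$, this forces $U_B\ge1/(2\sqrt\sigma)$, and the integrand is at most $e^{U_B}$. By Lemma 12(b), these events contribute at most $C\sigma^{-3}e^{-1/\sqrt\sigma}=o(1)$.

Elsewhere the integrand is at most $(\frac12+o(1))(r_B-1)^2$. The lemma follows from (8) and the triangle inequality. ∎

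#### B.3.2. Almost all scales are lossless

For $j\ge0$, let
$$t_j=t^{(1+1/n)^j},\qquad\rho_j=\sigma^{(1+1/n)^j},\qquad s_j=\ln(1/t_j^2).$$
Let $g_j=g\cdot1\{t_{j+1}<|g|\le t_j\}$, $f_j=g_j-\mathbb Eg_j$ and $v_j=\mathbb Eg_j^2\le\min(t_j^2,V)$. Write $F_j$ and $m_B^j$ for the quantities attached to $f_j$. Then $\bar g=\sum_jf_j$, and
$$\ln(1/\rho_j)=o(s_j),\qquad\sum_j\sqrt{\rho_j}=o(1),\qquad\sum_j\frac{v_j}{s_j}\le\Big(1+\frac1n\Big)D.\tag{9}$$
Apply Lemma 12(a) with $h=f_j/\sqrt{\ell v_j+4t_j^2}$ and $\psi_B=h(B)$. This gives
$$F_j(\ell)\le C(v_j+t_j^2/\ell)\,\mathcal I\qquad(\ell\le\ell_*).\tag{10}$$

Call $j$ *significant* if $F_j(\ell_*)\ge\rho_j$. By Lemma 14, the seminorm property and (9),
$$\sum_{j\text{ significant}}\sqrt{F_j(\ell_*)}\ge\sqrt{2\,\mathrm{kl}}-o(1).\tag{11}$$

The *scales* are the integers
$$w=(n-1)^{n'-i}n^{i+\xi},\qquad 0\le i<n',\quad 0\le\xi\le\xi_*-n'.$$
For each scale, $nw$ divides $\ell_*$. Fixing $i$ gives a chain of scales with ratio $n$. Since $(n/(n-1))^{n'}\le n$, consecutive scales have ratio at least $n/(n-1)$. Thus the windows $((n-1)w,nw]$ are disjoint subsets of $[1,\ell_*]$.

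A scale $w$ is *good* for a significant $j$ if
$$wv_j\ge t_j^2/\rho_j^2\qquad\text{and}\qquad F_j(nw)\ge(1-n^{-3})F_j(w).$$

**Lemma 15** *Each significant $j$ has at least $(n-2-o(1))s_j$ good scales.*

**Proof** By (6) and (9), $t_j^2\mathcal I/\ell_*=o(\rho_j)$. So (10) gives $\rho_j\le Cv_j\mathcal I$, and (6) gives $\ell_*v_j\ge\rho_j^4/C$.

The threshold $t_j^2/(v_j\rho_j^2)$ therefore lies between $\sigma^{-2}$ and $C\ell_*t_j^2/\rho_j^6$. Each chain starts at a constant and ends at $\Omega(\ell_*)$. Hence it contains at least $(1-o(1))s_j/\ln n$ scales meeting the first condition.

At these scales, (6), (7) and (10) give
$$\rho_j\le F_j(\ell_*)\le F_j(nw)\le F_j(w)\le C/\rho_j.$$
So the second condition fails at most $n^3\ln(C/\rho_j^2)=o(s_j)$ times in each chain. There are $n'\ge(n-2)\ln n$ chains. ∎

#### B.3.3. The cost of one scale

**Lemma 16** *For every scale $w$,*
$$\sum_{(n-1)w<u\le nw}A(u)\ \ge\ \Big(\frac12-\frac1n-o(1)\Big)\sum_{j:\ w\text{ good for }j}\frac{F_j(w)}{nv_j}.$$

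**Proof** Let $\ell=nw$. Below, $B$ ranges over intervals of length $\ell$, and $b$ denotes the first $w$ positions of $B$. The index $j$ ranges over the classes for which $w$ is good.

We have $\sum_B\|m_b^j\|^2=wF_j(w)$. By goodness, the quantity in (7) is at most $wF_j(w)/n^2$. Orthogonality of the cells and Cauchy–Schwarz then give
$$\sum_B\mathbb E[m_b^jm_B^j]\ge(1-1/n)\,wF_j(w).$$

Truncate by setting $\bar m_B^j=m_B^j\cdot1\{|m_B^j|\le\sqrt{\ell v_j/\rho_j}\}$. The function $f_j/\sqrt{\ell v_j}$ lies in $\mathcal S_\ell$. Lemma 12(b) and $U^2\le e^U$ show that
$$\sum_B\|m_B^j-\bar m_B^j\|^2\le C\ell v_j\mathcal Ie^{-2/\sqrt{\rho_j}}=o(w\rho_j)=o(wF_j(w)).$$
By Lemma 6(1) and Cauchy–Schwarz,
$$\sum_B\mathbb E[f_j(b)\bar m_B^j]=\sum_B\mathbb E[m_b^j\bar m_B^j]\ge(1-1/n-o(1))\,wF_j(w).\tag{12}$$

Now use Fact 8(1) with
$$\phi(x,\Pi_B)=\sum_j\frac{f_j(x)\,\bar m_B^j}{\ell v_j}.$$
The first goodness condition gives $|\phi|\le2\sum_j\sqrt{\rho_j}=o(1)$. Under the product of the marginals, $\phi$ has mean zero. Because the $g_j$ have disjoint supports, its second moment there is at most $\sum_j\|m_B^j\|^2/(\ell^2v_j)$. For $k\in b$, Lemma 6(4) now gives
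$$a(k,\max B)\ge I(X_k;\Pi_B)\ge\sum_j\left(\frac{\mathbb E[f_j(X_k)\bar m_B^j]}{\ell v_j}-\Big(\frac12+o(1)\Big)\frac{\|m_B^j\|^2}{\ell^2v_j}\right).$$

Sum over $k\in b$ and over $B$. The left side becomes the sum of $A(u)$ in the statement. On the right, use (12) and $\sum_B\|m_B^j\|^2=\ell F_j(\ell)\le\ell F_j(w)$. ∎

**Proof of the lower bound in Theorem 4** Sum Lemma 16 over the disjoint windows. By Lemma 15 and $F_j(w)\ge F_j(\ell_*)$,
$$\mathcal I\ge\frac{(1-2/n)^2-o(1)}2\sum_{j\text{ significant}}\frac{s_jF_j(\ell_*)}{v_j}.$$
By Cauchy–Schwarz, (9) and (11), the last sum is at least $(2\,\mathrm{kl}-o(1))/((1+1/n)D)$. Since $n$ is arbitrary, the lower bound follows. ∎

## Appendix C. One-Pass Upper Bounds

For one pass the second sum in Definition 1 vanishes. The cost is then $\sum_{k\le i}I(M_i;X_k|M_{k-1})$.

### C.1. The upper bound in Theorem 4

**Weights.** Let $s=\ln(1/t^2)\to\infty$. Obtain $h$ from $g/\ln(1/g^2)$ by rounding each nonzero magnitude down to an integer power of $e^{1/s}$. Where $g\neq0$, we have $\ln(1/h^2)\sim\ln(1/g^2)$ and $e^g-1\sim g$ uniformly. Thus
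$$\mathbb E_Ph-\mathbb E_Qh\sim D,\qquad\mathbb E[h^2\ln(1/h^2)]\sim D,\qquad\mathbb Eh^2\le D/s.\tag{13}$$

For a nonzero value $z$ of $h$, put $q_z=Q(h=z)$ and $\lambda_z=\ln(1/z^2)$. The $\lambda_z$ are multiples of $2/s$, are at least $s$, and repeat at most twice. Hence $\sum_z\lambda_z^{-2}=O(1)$.

**Algorithm.** Fix $\theta>0$ and take $\mu,K$ from Fact 10. Set
$$\nu=D/\sqrt s,\qquad T=\lceil\mu^2\nu/D^2\rceil\to\infty,\qquad N=KT.$$
The algorithm has $K$ stages of $T$ steps and keeps one counter.

1. At each step, add $h(X_i)-\mathbb E_Qh$ and fresh $\mathcal N(0,\nu)$ noise.
2. At the last step of a stage, also add fresh $\mathcal N(0,TD/s)$ noise. Apply the rule of Fact 10 to the counter divided by $\sqrt{T\nu}$.
3. Once the rule stops, keep only its verdict.

We make the state space finite at the end of the proof.

**Correctness.** By (13), the normalized stage increments converge in law to $\mathcal N(0,1)$ under $Q$ and to $\mathcal N(\mu,1)$ under $P$. The decision regions have null boundaries, so the algorithm is eventually a valid test. Under $Q$, the expected number of samples read is at most
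$$(2\,\mathrm{kl}+\theta+o(1))\,\nu/D^2.\tag{14}$$

**Cost of a sample.** Fix $k$ and condition on $M_{k-1}$. If the test has stopped, then $X_k$ costs nothing. Suppose it has not.

From the last step of the current stage onward, the state depends on $X_k$ only through $h(X_k)$ plus the extra noise. By Fact 8(2), each such state costs at most $1/(2T)$. Together they cost at most $K/2$.

An earlier state $M_{k+u-1}$ is determined by the noisy sum $Y$ of the $u$ weights in $B=[k,k+u-1]$. Independence and symmetry give $I(X_k;Y)\le I(X_B;Y)/u$.

To bound $I(X_B;Y)$, reveal how many times each value $z$ with $z^2>u\nu$ occurs in $B$. What remains of $Y$ is a noisy sum of the other weights. The counts are functions of $X_B$, so conditioning on them does not increase the information between $X_B$ and this sum. Fact 8(2) and (3) give
$$I(X_k;Y)\le\frac{\mathbb E[h^21\{h^2\le u\nu\}]}{2u\nu}+\frac Cu\sum_{z:\,z^2>u\nu}(uq_z)^{2/3}.$$

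Sum over $u\le N$. Since $N\nu=O(1/s)\le1$, the first terms total at most
$$\frac{\mathbb E[h^2(1+\ln(1/h^2))]}{2\nu}\sim\frac D{2\nu}.$$
By Hölder's inequality, the second terms total at most
$$C\sum_z\Big(\frac{q_zz^2}\nu\Big)^{2/3}\le C\Big(\sum_z\frac{q_zz^2\lambda_z}\nu\Big)^{2/3}\Big(\sum_z\lambda_z^{-2}\Big)^{1/3}=O\big((D/\nu)^{2/3}\big).$$
As $D/\nu\to\infty$, each sample read costs at most $(1+o(1))D/(2\nu)$. Multiplying by (14) gives a total of at most $(\mathrm{kl}+\theta/2+o(1))/D$.

**Finite states.** For each fixed $(P,Q)$, perturb the values of $h$ to arbitrarily close rationals. Replace each Gaussian by a centered symmetric binomial of nearly the same variance, on a lattice whose mesh divides these values. Deterministic offsets can be absorbed into the thresholds.

As the mesh tends to zero, the stopping and acceptance probabilities converge. Fact 8(2) also holds up to a vanishing error. Indeed, in lattice units,
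$$\mathrm H(Y+G)\le\tfrac12\ln\big(2\pi e(\mathrm{Var}(Y+G)+\tfrac1{12})\big),\qquad\mathrm H(G)=\tfrac12\ln(2\pi e\,\mathrm{Var}\,G)-o(1).$$
There are only finitely many terms, so a fine enough mesh preserves the bound. Letting $\theta\to0$ completes the proof of Theorem 4. ∎

### C.2. Well-separated coins

**Lemma 17** *For every constant $\epsilon_0>0$ and all $\epsilon\ge\epsilon_0$, Bit-Bias$(p,q)$ has a one-pass test of cost $O(1/(q\epsilon^2))$.*

**Proof** Let $X'_k$ be the OR of $X_k$ and a fresh Bernoulli$(p/2)$ bit, and count the ones among the $X'_k$. Under $Q$ their rate is $q'=q+(1-q)p/2=\Theta(p+q)$. Under $P$ the rate is $O(p+q)$ and differs from $q'$ by at least $|p-q|/2=\Omega(p+q)$. By Chebyshev's inequality, $N=O(1/(p+q))$ samples suffice.

Let $Y$ be the count over $[k,k+u-1]$. Write $\pi$ for its law, and $\pi_0,\pi_1$ for its laws given $X_k'=0,1$. Given $X_k=1$ the law is $\pi_1$. Given $X_k=0$ it is $(1-\lambda)\pi+\lambda\pi_0$, where $(1-q)\lambda=(q/q')(1-q')$. Convexity of KL divergence, symmetry and Fact 8(3) give
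$$I(X_k;Y)\le\frac q{q'}I(X'_k;Y)\le\frac q{q'}\cdot\frac{C(uq')^{2/3}}u.$$
Summing over $k,u\le N$ gives $O(Nq/q')=O(q/(p+q)^2)=O(1/(q\epsilon^2))$. ∎

## Appendix D. Proofs of the Remaining Results

### D.1. Proof of Theorem 3

Consider any sequence of coins with $\epsilon\to0$, where $q$ may vary. Then $|g(1)|\sim\epsilon$ and $|g(0)|\sim\epsilon q/(1-q)$. So $t\sim\epsilon$ and $V\sim q\epsilon^2/(1-q)$.

The symbol $0$ carries a fraction $(1+o(1))q$ of $V$. Its denominator in $D$ exceeds $2\ln(1/\epsilon)$ by at most $2\ln(1/q)+o(1)$. Since $q\ln(1/q)$ is bounded,
$$D\sim\frac V{2\ln(1/\epsilon)}.$$
Thus Theorem 4 applies and gives the asymptotic formula. The sequence was arbitrary, so the formula is uniform in $q$.

This also proves the $\Theta$-bound for $\epsilon$ below some constant $\epsilon_0$. Lemmas 13 and 17 cover $\epsilon\ge\epsilon_0$. ∎

### D.2. Proof of Corollary 5

We may assume $N\le k^2d/\epsilon^3$, since otherwise the bound is trivial. Let $\gamma=8\epsilon$.

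**The hard distribution.** Draw $\theta_1,\dots,\theta_k$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform in $[d]$. An example $(j,x,y)$ has $(j,x)$ uniform and $y\in\{\pm1\}$ with $\mathbb E[y|j,x]=\gamma x_{\theta_j}$, where $x_0=0$. Fix the learner's coins so that its average excess error is at most $\epsilon$.

For the output hypothesis $\hat h$, let $c_{j,i}=\mathbb E_x[\hat h(j,x)x_i]$. The excess error is
$$\frac\gamma{2k}\sum_{j:\,\theta_j\ne0}(1-c_{j,\theta_j}).$$
Hence $\mathbb E[c_{j,\theta_j}\mid\theta_j\neq0]\ge1/2$ for uniform $j$. On the other hand, $\sum_ic_{j,i}^2\le1$. So the average of $c_{j,i}$ over $i$ is always at most $1/\sqrt d\le1/4$.

**Extracting tests.** Let $\Lambda$ be the sequence of identifiers in the stream. Each tuple $(j,i,\theta_{-j},\Lambda)$ defines a test. Its input bits serve as $yx_i$ at the positions with identifier $j$. It generates everything else with semi-private randomness, runs the learner, and accepts with probability $(1+c_{j,i})/2$.

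Fair bits simulate $\theta_j=0$, and bits of mean $\gamma$ simulate $\theta_j=i$. The average advantage over tuples is therefore at least $1/8$.

Put $w=\lceil\epsilon^{-1/2}\rceil$ and $\ell=kw$. By a Chernoff bound, with probability at least $1-Ne^{-w/3}=1-o(1)$, the identifier $j$ occurs at most $2w$ times in every $\ell$ consecutive positions. A constant fraction of tuples have this property and advantage at least $1/16$. Call them *useful*. Their existence implies $N\ge\ell$, because $2w$ bits give advantage only $O(w\gamma)=o(1)$.

**The cost of a useful tuple.** Cut the stream into windows of length $\ell$ with a uniformly random offset, padding both ends with idle steps. Regard each window as one step that receives a sample of $2w$ bits and ignores any it does not need.

This pair of distributions has $t=\Theta(\sqrt\epsilon)$ and $V=\Theta(w\epsilon^2)$, so Theorem 4 applies. Finitely many pairs $(\alpha,\beta)$ cover all tests of advantage $1/16$. Since $D\le V/\ln(1/t^2)$, for every offset the first sum in Definition 1 is $\Omega(\ln(1/\epsilon)/(w\epsilon^2))$.

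Under $\theta_j=0$, let $a_{j,i}(u,v)=I(y_ux_{u,i};W_{u-1},W_v)$ if $\Lambda_u=j$, and let it be zero otherwise. Each position ends a window with probability $1/\ell$. By Lemma 6(3) and (4), every useful tuple satisfies
$$\frac1\ell\sum_{u\le v\le N+\ell}a_{j,i}(u,v)=\Omega\Big(\frac{\ln(1/\epsilon)}{w\epsilon^2}\Big).\tag{15}$$

**Direct sum.** Fix $(\theta,\Lambda)$, so that the examples are independent. If $\theta_j=0$, the $d$ bits $yx_i$ of an example with identifier $j$ are independent. Hence $\sum_ia_{j,i}(u,v)$ is at most the information that $(W_{u-1},W_v)$ has about the whole example at position $u$. Each position has only one identifier, so Lemmas 6(3) and 7 give
$$\sum_{j:\,\theta_j=0}\ \sum_i\ \sum_{u\le v\le N+\ell}a_{j,i}(u,v)\le2LS(N+\ell)\le4LSN.$$

The event $\theta_j=0$ has probability $1/2$ and is independent of $(\theta_{-j},\Lambda)$. Taking expectations and using (15),
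$$LSN=\Omega\Big(kd\cdot\ell\cdot\frac{\ln(1/\epsilon)}{w\epsilon^2}\Big)=\Omega\Big(\frac{k^2d\ln(1/\epsilon)}{\epsilon^2}\Big).\qquad∎$$
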